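# Limits of Multi-User Scheduling with Sub-additive Metrics in the LTE Uplink

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uplink scheduling problem of Prasad, Zhang, Zhu and Rangarajan, in which sets of at most $T$ users are placed on disjoint chunks of contiguous resource blocks. We work without knapsack constraints, where their algorithm attains a fraction $1/(T+1)$ of the linear programming (LP) upper bound. We ask how far this can be improved when the metrics are sub-additive in the user set. For large $T$, we construct instances whose LP bound exceeds the optimum by a factor above $3.05$. Conversely, for every fixed $T$, a randomized polynomial-time algorithm comes within a factor $15/4+\epsilon$ of the LP bound. For fractionally sub-additive metrics on nested chunks, we determine the worst ratio over all $T$ exactly. It is the solution $\gamma\approx2.565$ of
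$$\int_1^{\gamma}\frac{dv}{v\ln\frac{v}{v-1}}=1 .$$
Finally, for some $\delta>0$ and every large enough fixed $T$, the problem with sub-additive metrics is NP-hard to approximate within $2+\delta$.

## I. Introduction

In the LTE uplink, each scheduled user occupies one chunk of contiguous resource blocks (RBs). Multi-user (MU) scheduling allows up to $T$ users to share a chunk, provided that they share all of it. Prasad et al. [1] gave a local ratio test (LRT) algorithm for this problem and evaluated it against an LP upper bound. Without knapsack constraints, its approximation ratio is $T+1$.

That guarantee holds for arbitrary metrics. However, [1] also observes that physical metrics are sub-additive: two sets of users earn no more together than the sum of what they earn separately. This property is used there to save computation. Our goal is to find how much it can improve the guarantee. Our main contributions, all for the problem without knapsack constraints, are as follows.

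1. We construct multi-scale instances, with large $T$, whose *LP gap* (the LP bound divided by the optimum) approaches $\gamma\approx2.565$ for additive metrics and exceeds $3.05$ for sub-additive metrics. No scheduler can guarantee better ratios against the LP bound.
2. We show that $\gamma$ is exact for fractionally sub-additive metrics when any two usable chunks are disjoint or nested.
3. For sub-additive metrics and arbitrary chunks, we give a randomized $(15/4+\epsilon)$-approximation against the LP bound. This improves on $T+1$ for every $T\ge3$.
4. For sub-additive metrics and large fixed $T$, we prove NP-hardness of approximation within a constant strictly above $2$.

The lower-bound instances are tables of metrics, as the model of [1] permits. We do not claim that they arise from a particular fading model.

### A. Related Work

For $T=1$ the problem is weighted job interval selection, which has a $2$-approximation [2] and LP gap $2$ [3]. For arbitrary metrics it contains set packing, so the LP gap grows linearly in $T$ [4].

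If the usable chunks are pairwise disjoint, the problem is a combinatorial auction in which chunks bid for users. For sub-additive bidders, Feige [5] proved that $2$ is both the LP gap and the approximation threshold (see also [6]). Thus contiguity alone and sub-additive co-scheduling alone each admit ratio $2$. Our results show that their combination does not.

For fractionally sub-additive metrics, a $4$-approximation follows from algorithms for submodular maximization over interval graphs [7], [8]. These do not cover all sub-additive metrics. For the sub-additive problem we know of no published guarantee independent of $T$, and no published lower bound above $2$.

We borrow several ideas:

- Metrics taking the values $1$ and $2$ come from [5], [6].
- Bidding an independent sample of the competing bids is due to [9], and is applied to all-pay auctions in [10].
- Our mixture of such bids mirrors the truncated logarithmic series used for erasure codes [11].
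- Composing covering instances inside one another is familiar from [12].

## II. MU Scheduling with Sub-additive Metrics

There are $K$ users and $N$ RBs. A *pair* $e=(U_e,c_e)$ consists of a set of at most $T$ users and a chunk. The input lists a metric $p(e)=p(U_e,c_e)\ge0$ for every pair, with $p(\emptyset,c)=0$. With all users compatible and no knapsack constraints, the problem of [1] is
$$
\max\sum_e p(e)x_e\quad\text{s.t.}\quad\sum_{e:\,u\in U_e}x_e\le1\ \ \forall u,\qquad\sum_{e:\,i\in c_e}x_e\le1\ \ \forall i,\qquad x_e\in\{0,1\}.\tag{P1}
$$
Let (P2) be its relaxation to $x_e\ge0$, and let $W^{\rm opt}$ and $W^{\rm lp}$ be the two optimal values. We call $\sum_{e:i\in c_e}x_e$ the *load* of RB $i$, and write $x(B)=\sum_{e\in B}x_e$.

**Assumption 1** (sub-additivity, as in [1]). $p(U,c)\le p(U_1,c)+p(U_2,c)$ whenever $U=U_1\cup U_2$.

**Assumption 2** (fractional sub-additivity). Each pair $e$ has *shares* $a_{e,u}\ge0$, $u\in U_e$, that sum to $p(e)$ and satisfy $p(U,c_e)\ge\sum_{u\in U}a_{e,u}$ for all $U\subseteq U_e$.

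Assumption 2 implies Assumption 1. It holds for a weighted sum rate whenever removing users does not lower the rates of those that remain. In particular, it holds for *additive* metrics, $p(U,c)=\sum_{u\in U}p(\{u\},c)$. There we call $p(\{u\},c)$ the rate of $u$ on $c$.

An instance is *nested* if any two chunks that carry a positive metric are disjoint or contained one in the other. In our constructions, all unspecified rates and metrics are zero.

**Remark 1.** The analysis in [1] applies unchanged to fractional allocations, so the LRT algorithm attains $W^{\rm lp}/(T+1)$. Its ratio is no better on nested additive instances. Let user $j\in\{1,\dots,T\}$ have rate $1/T$ on RB $1$ and rate $1$ on RB $j+2$, and let user $0$ have rate $1$ on the chunk $\{1,2\}$. The optimum is $T+1$. The algorithm first selects users $1,\dots,T$ on RB $1$, after which no gain is positive. It returns value $1$, with or without its second phase.

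## III. Lower Bounds on the LP Gap

Define
$$F(v)=\int_1^v\frac{ds}{s\ln\frac{s}{s-1}},\qquad g=F^{-1},\qquad\gamma=g(1).$$
The function $F$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$. Hence $g(0)=1$ and $g'=g\ln\frac{g}{g-1}$. A change of variable gives $F(v)=\sum_{k\ge1}E_1(k\ln\frac v{v-1})$, where $E_1$ is the exponential integral. Numerically, $\gamma\approx2.565$ and $F(1.25)\approx0.0967$.

**Theorem 1.** *For every $\epsilon>0$ and all sufficiently large $T$:*

*(a) there is a nested instance with additive metrics and $W^{\rm lp}\ge(\gamma-\epsilon)W^{\rm opt}>0$;*

*(b) there is a nested instance satisfying Assumption 1 with $W^{\rm lp}>3.05\,W^{\rm opt}$.*

*Proof.* We always take $T\ge K$. For $0<b\le1$, call $(b,v)$ *attainable* if, for every $\epsilon>0$, some nested additive instance with $W^{\rm opt}=1$ has a solution of (P2) with all loads at most $b$ and value at least $v-\epsilon$. We first show that $(b,g(b))$ is attainable. Taking $b=1$ then gives (a).

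Start with $m_0>2/b$ RBs and two users. One has rate $1$ on every single RB, and the other has rate $1$ on the whole band. The optimum is $1$. Giving weight $1/m_0$ to each of these $m_0+1$ pairs shows that $(2/m_0,v_0)$ is attainable, where $v_0=1+1/m_0$.

Lemma 1, stated and proved below, spends an additional load $1/m$ to replace $v$ by
$$v^+=\frac{mv+w}{(m-1)w^{-1/(m-1)}+w},\tag{1}$$
for any $w>1$. Choose $w=v/(v-1)$, so that $w=v(w-1)$. Since $(m-1)w^{-1/(m-1)}=m-1-\ln w+O(1/m)$, we obtain
$$v^+-v=\frac{w-v(w-1-\ln w)}{m}+O(m^{-2})=\frac vm\ln\frac v{v-1}+O(m^{-2}).$$
Therefore $F(v^+)=F(v)+1/m+O(m^{-2})$, uniformly for $v\in[v_0,g(3)]$.

Apply this step $\lfloor m(b-2/m_0)\rfloor$ times. For large $m$ the iterates stay in $[v_0,g(3)]$, because $F(v_0)<1$. The last one has $F$-value at least $b-2/m_0-O(1/m)$. Letting $m\to\infty$ and then $m_0\to\infty$ shows that $(b,g(b))$ is attainable.

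For (b), we use $g(0.1)>1.25$. Fix a nested additive instance with optimum $1$ and a fractional solution with loads at most $0.1$ and value $v>1.25$. Form $n$ blocks, each consisting of a copy of this instance, with its own users, and one extra RB. Let $c_i$ be the chunk comprising all of block $i$.

Give each block two *teams* of new users. For every two teams of different blocks, create one user who belongs to exactly those two teams. Define
$$p(U,c_i)=\begin{cases}2,&U\text{ contains a team of block }i,\\0,&U=\emptyset,\\1,&\text{otherwise.}\end{cases}\tag{2}$$
This metric is sub-additive.

A block yields more than $1$ only if one of its teams is scheduled on $c_i$. Teams of different blocks intersect, so $W^{\rm opt}\le n+1$. For (P2), keep the fractional solution in each copy and give weight $0.45$ to each team on its block. This is feasible and has value $n(v+1.8)$. Since $v+1.8>3.05$, a large $n$ proves (b). ∎

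**Lemma 1.** *Suppose that $(b,v)$ is attainable, $w>1$, and $m\ge2$ is an integer with $b+1/m\le1$. Then $(b+1/m,v^+)$ is attainable, with $v^+$ as in (1).*

*Proof.* Take an instance witnessing $(b,v)$ with error $\epsilon$, and form $n$ blocks with chunks $c_1,\dots,c_n$ as above. For each tuple in $\{1,\dots,n\}^m$, add a user that has rate $w/(mn^{m-1})$ on $c_i$ for every $i$ in the tuple. The new instance is nested and additive.

Let $U_i$ be the set of new users whose tuple contains $i$. As $n\to\infty$,
$$p(U_i,c_i)=\frac{nw}m\left(1-(1-1/n)^m\right)\to w .$$
Keep the fractional solution in each copy and give weight $1/m$ to every $(U_i,c_i)$. Each new user lies in at most $m$ of the sets $U_i$, so this is feasible. The loads are at most $b+1/m$, and the value is at least $n(v-\epsilon+w/m-o(1))$.

Now consider an integral allocation that leaves a fraction $\sigma$ of the chunks $c_i$ unused. The old users contribute at most $\sigma n$. A fraction $\sigma^m$ of the new users contribute nothing. The total is therefore at most
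$$n\left(\sigma+\frac wm(1-\sigma^m)\right)\le\frac nm\left((m-1)w^{-1/(m-1)}+w\right),$$
where the maximum is attained at $\sigma=w^{-1/(m-1)}$. Dividing the two bounds and rescaling the metrics completes the proof. ∎

**Remark 2.** Each level of the construction costs the LP only a small load. An integral schedule must take many chunks of that level to serve its users, and each of these removes an entire copy of the lower levels. The losses accumulate according to the differential equation for $g$.

## IV. Matching the Lower Bound via a Random Walk

Let $y\ge0$ be a vector indexed by pairs, with all loads below $1$. We build a flow on the *cuts* $0,\dots,N$, where RB $i$ lies between cuts $i-1$ and $i$.

- A pair $e$ with chunk $\{\ell_e+1,\dots,r_e\}$ is an arc from $\ell_e$ to $r_e$ with flow $y_e$.
- An *idle* arc from $i-1$ to $i$ carries one minus the load of RB $i$.

This is a unit flow from $0$ to $N$. The amount passing through cut $j$ is
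$$q_j=1-\sum_{e:\,\ell_e<j<r_e}y_e>0 .$$
Walk from $0$ to $N$, choosing each outgoing arc with probability proportional to its flow. Let $I$ be the set of pairs traversed. Their chunks are disjoint, but they may have users in common.

**Algorithm I: Random walk rounding**

1. Solve (P2) to obtain $x$, and keep only pairs with $x_e>0$ and $p(e)>0$.
2. Choose flows $y_e$ and priorities $\beta_{e,u}$, $u\in U_e$, as specified in the proofs below.
3. Sample $I$.
4. Give each user to the pair of highest priority among the pairs in $I$ that contain it, breaking ties in a fixed order.
5. On each sampled chunk, schedule the best subset of the users it received.

Write $h(B)=\Pr(I\cap B\ne\emptyset)$ and $(z)^+=\max\{z,0\}$. The following bounds on the correlations of the walk are proved in the Appendix.

**Proposition 1.** *Every pair has $\Pr(e\in I)=y_e$. Moreover, let $e\notin B$, $y_e>0$ and $q>0$.*

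*(i) If $q\le\min\{q_{\ell_e},q_{r_e}\}$, then $\big(q-h(B\cup\{e\})\big)^+\le\big(q-h(B)\big)^+\exp(-y_e/q)$.*

*(ii) If all loads of $y$ are at most $1-q$, then $\Pr(I\cap B=\emptyset\mid e\in I)\ge\exp(-y(B)/q)$.*

**Theorem 2.** *On every nested instance satisfying Assumption 2, Algorithm I with suitable flows and priorities has expected value at least $W^{\rm lp}/\gamma$. Consequently, the supremum of the LP gap over all such instances and all $T$ is exactly $\gamma$.*

*Proof.* For $0\le t\le1$ let $Q(t)=g(1-t)/\gamma$, and for $t<1$ let $\rho(t)=\ln\frac{g(1-t)}{g(1-t)-1}$. Then $Q(0)=1$, $Q(1)=1/\gamma$, the function $\rho$ is increasing, and
$$Q'=-\rho Q,\qquad Q\,\big(1-\exp(-\rho)\big)=1/\gamma.\tag{3}$$
Thus $-Q'=\rho/(\gamma(1-\exp(-\rho)))$ is increasing, so $Q$ is concave.

Order the pairs by nonincreasing chunk length. Let $t_e$ be the total $x$-weight of the earlier pairs whose chunks meet $c_e$. By nestedness, these chunks contain $c_e$. Hence, if $e_1,e_2,\dots$ are the pairs containing a given RB, in order, then $t_{e_j}=x_{e_1}+\dots+x_{e_{j-1}}$. In particular $t_e+x_e\le1$. Set $\beta_{e,u}=a_{e,u}$ and
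$$y_e=Q(t_e)-Q(t_e+x_e)\ \ge\ x_e\,\rho(t_e)Q(t_e).\tag{4}$$

The load of $y$ on each RB telescopes to at most $1-Q(1)<1$. A pair passing over cut $\ell_e$ or cut $r_e$ has a chunk strictly containing $c_e$, so it precedes $e$. The same telescoping gives
$$\min\{q_{\ell_e},q_{r_e}\}\ge Q(t_e).\tag{5}$$

We claim that
$$h(A)\ge x(A)/\gamma\qquad\text{whenever }x(A)\le1.\tag{6}$$
For $0\le s\le1$, define
$$\phi_t(s)=Q(t)\big(1-\exp(-\rho(t)s)\big)=\frac1\gamma\cdot\frac{1-\exp(-\rho(t)s)}{1-\exp(-\rho(t))}.$$
Concavity in $s$ gives $\phi_t(s)\ge s/\gamma$. Also, $\phi_t(s)$ is nondecreasing in $t$. Indeed, for $s>0$ the logarithmic derivative of the last fraction with respect to $\rho$ is
$$\frac s{\exp(\rho s)-1}-\frac1{\exp(\rho)-1},$$
which is nonnegative because the exponential is convex.

List the pairs of $A$ in nonincreasing order of $t_e$. Let $A_j$ consist of the first $j$ pairs, let $s_j=x(A_j)$, and let $t_j$ be the $t$-value of the $j$th pair. We show by induction that $h(A_j)\ge\phi_{t_j}(s_j)$.

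The induction hypothesis and monotonicity in $t$ give $h(A_{j-1})\ge\phi_{t_j}(s_{j-1})$, which also holds trivially for $j=1$. By (5), Proposition 1(i) applies with $q=Q(t_j)$. Together with (4), it yields
$$q-h(A_j)\le q\exp(-\rho(t_j)s_{j-1})\exp\big(-\rho(t_j)(s_j-s_{j-1})\big)=q-\phi_{t_j}(s_j).$$
This completes the induction and proves (6).

Finally, let $A_{u,\tau}=\{e:u\in U_e,\ a_{e,u}>\tau\}$. The user constraint gives $x(A_{u,\tau})\le1$. By Assumption 2, the output is worth at least the sum, over users, of the user's largest share in a sampled pair. Its expectation is therefore at least
$$\sum_u\int_0^\infty h(A_{u,\tau})\,d\tau\ \ge\ \frac1\gamma\sum_u\sum_{e:\,u\in U_e}x_ea_{e,u}=\frac{W^{\rm lp}}\gamma .$$
Theorem 1(a) supplies the matching lower bound. ∎

**Remark 3.** For arbitrary chunks, apply Proposition 1(i) with $y=\frac r{1+r}x$ and $q=\frac1{1+r}$. This bounds the LP gap under Assumption 2 by $\min_{r>0}\frac{1+r}{1-\exp(-r)}<3.147$. The same constant is known from streaming submodular maximization [13].

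## V. Arbitrary Chunks and Sub-additive Metrics

Under Assumption 1 alone, shares need not exist. We obtain the priorities instead from an auction in which pairs bid for users and pay all of their bids.

We use the standard regret bound for multiplicative weights [14]. Suppose that each player of a finite game has at most $M$ actions and payoffs $\pi_e\in[-P,P]$. Let all players run randomized multiplicative weights for $O(P^2\eta^{-2}\log M)$ rounds, and let $\beta$ be the action profile of a uniformly random round. Then, for every player $e$ and every fixed action $\beta'$,
$$\mathbb E\,\pi_e(\beta)\ge\mathbb E\,\pi_e(\beta',\beta_{-e})-\eta.\tag{7}$$

**Theorem 3.** *Suppose that Assumption 1 holds. For every fixed $T$ and $\epsilon>0$, Algorithm I can be implemented in randomized polynomial time with expected value at least $(4/15-\epsilon)W^{\rm lp}$. In particular, $W^{\rm lp}\le\frac{15}4W^{\rm opt}$ for every $T$.*

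*Proof.* Assume $W^{\rm lp}>0$. Set $y=\frac35x$ and $\eta=\epsilon W^{\rm lp}/((T+1)N)$. For $S\subseteq U_e$, let $\bar p_e(S)=\max_{U\subseteq S}p(U,c_e)$. This function is monotone and sub-additive, and $p(e)\le\bar p_e(U_e)\le W^{\rm lp}$.

The players are the pairs. Player $e$ chooses its bids $\beta_{e,u}$ from the multiples of $\eta$ between $0$ and $\eta\lceil W^{\rm lp}/\eta\rceil$. With $S_e$ denoting the users it receives in Step 4, its payoff is
$$\pi_e(\beta)=\mathbb E_I\big[\bar p_e(S_e)\mid e\in I\big]-\sum_{u\in U_e}\beta_{e,u}.$$

For fixed $T$, each player has polynomially many actions. Payoffs can be computed by dynamic programming along the walk, recording which users of $U_e$ have been lost. We can therefore sample a profile $\beta$ satisfying (7) in polynomial time. We use it in Step 2 and sample $I$ independently.

Fix a player $e$. Let $z_u$ be the highest bid for $u\in U_e$ among the pairs in $I\setminus\{e\}$, or zero if there is none. Consider the law of the vector $z$ when $\beta$ is random and $I$ is conditioned on $e\in I$. Let $z^{(1)},z^{(2)}$ be independent samples from this law.

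Consider the following deviation. Choose $j=1$ with probability $2/3$ and $j=2$ with probability $1/3$, and bid
$$\beta'_u=\eta+\min_{1\le i\le j}z^{(i)}_u .$$
If a bid exceeds the allowed range, the payoff is negative and bidding zero everywhere does better. Hence (7) applies to this deviation.

We first bound its value. The actual competing bids $z^{(0)}$ and the samples $z^{(1)},\dots,z^{(j)}$ are independent and identically distributed. Let $Z_i$ be the set of users at which $z^{(i)}$ attains the minimum of these $j+1$ vectors. The sets $Z_0,\dots,Z_j$ cover $U_e$ and have the same law, and the deviation wins all of $Z_0$. Sub-additivity gives $\mathbb E\,\bar p_e(Z_0)\ge p(e)/(j+1)$. The expected value of the deviation is thus at least
$$\left(\tfrac23\cdot\tfrac12+\tfrac13\cdot\tfrac13\right)p(e)=\tfrac49\,p(e).$$

We next bound its cost. Fix $u\in U_e$, a threshold $\tau\ge0$ and a profile $\beta$. Let $B$ be the set of pairs other than $e$ that bid more than $\tau$ for $u$, and let $H=\Pr(z_u>\tau\mid\beta)$. Proposition 1(ii), with $q=2/5$, gives $-\ln(1-H)\le\frac32x(B)$. Therefore
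$$\tfrac23H+\tfrac13H^2\le-\tfrac23\ln(1-H)\le x(B).\tag{8}$$

Averaging over $\beta$ and using Jensen's inequality,
$$\Pr(\beta'_u-\eta>\tau)=\tfrac23\,\mathbb EH+\tfrac13(\mathbb EH)^2\le\mathbb E\,x(B).$$
Integrating over $\tau$ shows that $\mathbb E\beta'_u\le\eta+R_u$, where $R_u=\sum_{e':\,u\in U_{e'}}x_{e'}\,\mathbb E\beta_{e',u}$.

Let $V_e=\mathbb E[\bar p_e(S_e)\mid e\in I]$, averaged over $\beta$ as well. Inequality (7) now gives
$$V_e-\sum_{u\in U_e}\mathbb E\beta_{e,u}\ \ge\ \tfrac49p(e)-\sum_{u\in U_e}R_u-(T+1)\eta .$$
Multiply by $x_e$ and sum over $e$. The bids on the left total $\sum_uR_u$. By the user constraints, the terms $R_u$ on the right total at most the same amount. Since $\sum_ex_e\le N$, we get
$$\sum_ex_eV_e\ge(4/9-\epsilon)W^{\rm lp}.$$
The expected output is $\sum_ey_eV_e=\frac35\sum_ex_eV_e$, which proves the theorem. ∎

## VI. Hardness of Approximation

Theorem 1 limits guarantees measured against the LP bound. We now give a limit for all polynomial-time algorithms.

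We use Feige's theorem on maximum coverage [15], in the regular form recorded in [16], [17]. For every $\epsilon>0$ there are constants $s,d$ with the following property. Consider a family $\mathcal S$ of $s$-element subsets of a universe $X$, in which each element lies in $d$ sets, and put $k=|X|/s$. It is NP-hard to distinguish between two cases:

- **Yes:** some $k$ sets partition $X$.
- **No:** for every $j$, any $j$ sets cover at most a fraction $1-\exp(-j/k)+\epsilon$ of $X$.

The usual statement has $(1-1/k)^j$ in place of the exponential and requires $j\le c_0k$, for any fixed $c_0$. Taking $k$ and $c_0$ large gives the form above. Note that $|\mathcal S|=dk$.

**Theorem 4.** *There are constants $\delta>0$ and $T_0$ such that, for every fixed $T\ge T_0$, it is NP-hard to approximate (P1) within $2+\delta$, even on nested instances satisfying Assumption 1.*

*Proof.* From one SAT formula, produce two coverage instances that are both Yes or both No. The first, $(X,\mathcal S)$, has parameters $k,s,d$ and error $\epsilon=0.001$. The second has parameters $k',s'$ and error $\epsilon'$, where $\sqrt{3\epsilon'}=0.004/d$.

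Take $dk$ disjoint copies of the second instance. Regard their elements as users and their sets as *teams*. In the Yes case there are $dkk'$ disjoint teams. In the No case, suppose that one copy has $\sigma k'$ disjoint teams. Then $\sigma\le1$ and
$$\sigma\le1-\exp(-\sigma)+\epsilon'\le\sigma-\sigma^2/3+\epsilon'.$$
Hence there are at most $0.004\,kk'$ disjoint teams in all.

Next, construct a $D$-regular multigraph on $X$, with $D$ constant, whose nontrivial normalized eigenvalues are at most $\epsilon/d$ in absolute value [18]. For a uniformly random walk $(\omega_1,\dots,\omega_d)$ and any sets $X_1,\dots,X_d\subseteq X$,
$$\Big|\Pr(\omega_j\in X_j\text{ for all }j)-\prod_j\frac{|X_j|}{|X|}\Big|\le\epsilon.\tag{9}$$
This follows by replacing the $d-1$ transition matrices, one at a time, with the averaging matrix.

The band consists of $k'$ disjoint copies of the following *segment*. Each copy has its own users, while the teams are common to all copies.

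- For each $V\in\mathcal S$ there is a block of $k$ RBs.
- There is a user $(i,\omega)$ for each $i\in X$ and each $d$-vertex walk $\omega$. The positions of $\omega$ are indexed by the $d$ sets containing $i$. These users have equal weights that sum to $3k$.
- Let $Y_{V,S}=\{(i,\omega):i\in V,\ \omega_V\in S\}$. On a single RB of block $V$, the metric of $U$ is the largest weight of $U\cap Y_{V,S}$ over $S\in\mathcal S$.
- On a whole block, the metric is $2$ if $U$ contains a team, and $1$ for every other nonempty $U$.

The instance is nested and sub-additive. Each $Y_{V,S}$ has $s^2D^{d-1}$ users, so we set $T_0=\max\{s^2D^{d-1},s'\}$. For fixed $T$, the table of metrics has polynomial size.

In the Yes case, let $\mathcal P$ be the partition of $X$. In every block $V\in\mathcal P$, schedule the $k$ sets $Y_{V,S}$, $S\in\mathcal P$, on its $k$ RBs. This serves each user of the segment exactly once and earns $3k$. Give disjoint teams to all remaining blocks. Then
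$$W^{\rm opt}\ge k'\big(3k+2(dk-k)\big)=(2d+1)kk'.\tag{10}$$

In the No case, fix an allocation and a segment. Let $O$ be the set of its blocks that are not scheduled as one chunk, and write $|O|=\xi k$. In a block $V\in O$, the metrics on the single RBs are attained by at most $k$ sets $S$. Their union $C_V$ has density at most $\kappa=1-\exp(-1)+\epsilon$ in $X$.

A user $(i,\omega)$ contributes to these metrics only if $\omega_V\in C_V$ for some $V\in O$ containing $i$, and it contributes at most once. By (9), the fraction of such users is at most
$$\frac1{|X|}\sum_{i\in X}\left(1-(1-\kappa)^{|\{V\in O:\,i\in V\}|}\right)+\epsilon .$$
The average above is the expected fraction of $X$ covered when each set of $O$ is kept independently with probability $\kappa$. By the No condition and Jensen's inequality, that average is at most $1-\exp(-\kappa\xi)+\epsilon$.

Counting one unit for each block scheduled whole, the segment earns at most
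$$dk+k\big[3(1-\exp(-\kappa\xi))-\xi+6\epsilon\big]\le dk+k\Big[3-\frac{1+\ln(3\kappa)}\kappa+6\epsilon\Big]<(d+0.416)k .$$
Over the entire band, at most $0.004\,kk'$ blocks receive a team and earn a second unit. Hence $W^{\rm opt}\le(d+0.42)kk'$. Comparing this with (10), any $0<\delta<0.16/(d+0.42)$ suffices. ∎

## VII. Conclusions and Future Research

Without knapsack constraints, sub-additivity replaces the ratio $T+1$ by a constant. Over all $T$, the best constant against the LP bound lies between $3.05$ and $3.75$. For fractionally sub-additive metrics on nested chunks it is exactly $\gamma\approx2.565$. For sub-additive metrics and large $T$, ratio $2$ is impossible unless P = NP.

We have not determined the exact constants for arbitrary chunks, and the $\delta$ in Theorem 4 is small. Our bounds also do not improve the ratio $3$ for $T=2$ with arbitrary chunks. Extending the random walk rounding to the knapsack constraints of [1] is a further open direction.

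## Appendix: Proof of Proposition 1

By induction on $j$, the walk visits cut $j$ with probability $q_j$ and traverses each arc with probability equal to its flow. In particular, $\Pr(e\in I)=y_e$.

The probability of a path is the product of its arc flows divided by the product of $q_j$ over the internal cuts it visits. This expression is symmetric under reversal. Hence the reversed walk chooses incoming arcs in proportion to their flows. Given a visit to a cut, the parts of the walk before and after it are independent.

*Part (i).* Write $\ell=\ell_e$ and $r=r_e$. Let $E_\ell$ be the event that the walk visits $\ell$ and has used an arc of $B$ before it. Let $E_r$ be the event that it visits $r$ and uses an arc of $B$ afterwards. Write $\Pr(E_\ell)=q_\ell a$ and $\Pr(E_r)=q_rb$.

Given $e\in I$, no other arc overlapping $e$ is used. Independence therefore gives
$$\Pr(I\cap B\ne\emptyset\mid e\in I)=a+b-ab .$$
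It also gives $\Pr(E_\ell\cap E_r)=ab\,\Pr(\ell\text{ and }r\text{ are both visited})\le ab\min\{q_\ell,q_r\}$. Thus
$$h(B)\ge\Pr(E_\ell\cup E_r)\ge\min\{q_\ell,q_r\}(a+b-ab)\ge q\,\Pr(I\cap B\ne\emptyset\mid e\in I).$$
It follows that
$$h(B\cup\{e\})=h(B)+y_e\Pr(I\cap B=\emptyset\mid e\in I)\ge h(B)+y_e\big(1-h(B)/q\big).$$

If $h(B)\ge q$, the claim follows from the monotonicity of $h$. Otherwise,
$$q-h(B\cup\{e\})\le(q-h(B))(1-y_e/q)\le(q-h(B))\exp(-y_e/q).$$

*Part (ii).* Let $B_j$ be the set of arcs of $B$ leaving cut $j<N$. The idle arc leaving $j$ has flow at least $q$, so $q_j\ge q+y(B_j)$. A walk at $j$ therefore avoids $B_j$ with probability at least
$$\frac q{q+y(B_j)}\ge\exp(-y(B_j)/q).$$

Let $B^+$ consist of the arcs of $B$ starting at or after $r$. By backward induction, a walk from $r$ avoids $B$ with probability at least $\exp(-y(B^+)/q)$. Likewise, the reversed walk from $\ell$ avoids $B$ with probability at least $\exp(-y(B^-)/q)$, where $B^-$ consists of the arcs of $B$ ending at or before $\ell$. Given $e\in I$, these two walks are independent. Since $B^+$ and $B^-$ are disjoint, multiplying the two bounds proves the claim. ∎
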